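# Planar Location Problems with Line Barriers and Free Passages: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A straight barrier separates $M$ weighted existing facilities in the plane. We consider the problem of choosing $N$ passages through the barrier, together with one new facility, so that the weighted sum of travel distances is minimal. Distances are measured in a fixed semialgebraic norm, for instance an $l_p$ norm with rational $p$. A solution is required up to an additive error $2^{-\kappa}$, and $|I|$ denotes the bit length of the data plus $\kappa$.

For block norms the problem is solvable in polynomial time. For every other semialgebraic norm it is solvable in time $|I|^{O(\log N)}$, and the order of this exponent is optimal under the Exponential Time Hypothesis. Under this hypothesis, already the Euclidean problem is therefore neither polynomially solvable nor NP-hard. Without any hypothesis, we show that it can have $M^{\Omega(\log M)}$ separated local minima.

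## 1 Introduction

Bridges over a river, gates in a fence and crossings over a conveyor are built to serve traffic. When that traffic is generated by a facility which is itself still being planned, the two decisions depend on each other.

Klamroth [13] studied the Weber Problem with a line barrier and $N$ *given* passages. She reduced it, for distances derived from norms, to $O\big(\binom{M+N-1}{N-1}\big)$ convex problems. Here the passages become decision variables.

Let $Ex_1,\dots,Ex_M$ be existing facilities with positive weights $w_m$, and let $L$ be a line. For a finite nonempty set $\mathcal P\subset L$, let $d_{\mathcal P}(X,Y)$ be the length of a shortest path that crosses $L$ only in points of $\mathcal P$. The *Weber Problem with Free Passages* is

$$
\min_{X,\ |\mathcal P|\le N}\ f(X,\mathcal P),\qquad f(X,\mathcal P):=\sum_{m=1}^M w_m\,d_{\mathcal P}(X,Ex_m). \tag{1}
$$

Even without a barrier, the Euclidean optimum cannot in general be expressed by radicals [1]. An instance $I$ therefore consists of rational data, a number $N\ge2$ and an accuracy $\kappa\in\mathbb N$. *Solving* it means finding a rational solution whose value is within $2^{-\kappa}$ of the optimum. Its size $|I|$ is the bit length of the data plus $\kappa$.

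Location problems with given barriers are surveyed in [14]. The closest work on choosing the crossing points is that of Huang, Batta, Klamroth and Nagi [11]. They locate connections between pairs of existing facilities and obtain heuristics, as well as discretization results for polyhedral gauges. Díaz-Báñez et al. [6] locate a facility together with one high-speed line. Problem (1) lies between the $N$-median problem on a line, which is polynomial [10], and the $N$-median problem in the plane, which is NP-hard [15]. We know of no earlier determination of its complexity.

This paper determines it for a horizontal barrier and every fixed *semialgebraic* norm. Such a norm has a unit ball described by a Boolean combination of polynomial inequalities with rational coefficients. It is a *block norm* if the unit ball is a polygon.

* For block norms, (1) is polynomially solvable (Theorem 1).
* For every semialgebraic norm, (1) reduces to $|I|^{O(\log N)}$ convex problems and can be solved in time $|I|^{O(\log N)}$ (Theorem 2).
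* If the norm is not a block norm, then the Exponential Time Hypothesis (ETH) [12] excludes the running times $g(N)|I|^{o(\log N)}$ and $|I|^{o(\log |I|)}$ (Theorem 3).

The first statement follows by a discretization of the kind used in [11]. The other two are the main results.

Both draw on the theory of parametric shortest paths. The doubling scheme in our algorithm goes back to Gusfield [9] and underlies the quasi-polynomial algorithm of [18]. For several parameters see [5, 7], and for counting sign patterns round by round see [16]. The difficulty here is that the arc costs are themselves optimal values of location problems.

Our lower bound adapts the recursion of Carstensen [3] and Mulmuley and Shah [17], for which Gajjar and Radhakrishnan [7] introduced link costs with a dominant quadratic part. In those constructions the arc costs can be chosen freely, whereas here they are dictated by distances. We give a recursion along a Gray code that needs only squared differences between neighbours, and we show that a line barrier realizes it.

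## 2 General Results

The semialgebraic norm $\|\cdot\|$ is fixed, and constants may depend on it. The barrier $L$ is the $x$-axis. Any other rational line can be brought into this position by a rational affine map. This changes the norm into another semialgebraic norm, and in the Euclidean case a similarity can be used.

Let $F^1$ and $F^2$ be the closed upper and lower half-planes. No existing facility lies on $L$, and $\mathcal M^i$ is the index set of those in $F^i$. A new facility on $L$ is assigned to one of the two sides. The cases $X\in F^1$ and $X\in F^2$ are solved separately, and we describe the first.

Write $X=(x,y)$ and $Ex_m=(\sigma_m,-y_m)$ for $m\in\mathcal M^2$. Identify a passage $(t,0)$ with its abscissa $t$, and put

$$
f^1(X):=\sum_{m\in\mathcal M^1}w_m\|X-Ex_m\|,\qquad
g_m(X,t):=\|X-(t,0)\|+\|(t,0)-Ex_m\| .
$$

By the triangle inequality (see [13, Lemma 1]),

$$
f(X,\mathcal P)=f^1(X)+\sum_{m\in\mathcal M^2}w_m\min_{t\in\mathcal P}g_m(X,t).
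$$

With the convex function $\phi(u):=\|(u,1)\|$ we have, for $y>0$,

$$
g_m(X,t)=y\,\phi\Big(\frac{x-t}{y}\Big)+y_m\,\phi\Big(\frac{t-\sigma_m}{y_m}\Big). \tag{2}
$$

Comparison with the solution $X=0$, $\mathcal P=\{0\}$ shows that an optimal $X$ and all passages it uses lie in a box whose size has polynomial bit length. In Sections 2 and 3 we may thus assume, after scaling, that the existing facilities and an optimal solution lie in $[-1,1]^2$. We also assume $\sum_m w_m=1$ and $N\le M$.

We use the following standard result [2].

**Fact.** *For a fixed number of variables, all sign vectors attained by a list of densely encoded rational polynomials can be listed in polynomial time.*

### 2.1 Allocations as paths

A *cut* is a set of the form

$$
\{m\in\mathcal M^2 \mid \|(t,0)-Ex_m\|-\|(t',0)-Ex_m\|\le\theta\},\qquad t,t',\theta\in\mathbb R .
$$

These are the differences of distances by which the facilities are sorted in [13]. Let $\mathcal K$ be the family of all cuts. It contains $\emptyset$ and $\mathcal M^2$.

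For a nonempty compact set $T$ of admissible passages and $A\subseteq\mathcal M^2$, let

$$
c_A(X):=\min_{t\in T}\sum_{m\in A}w_m\,g_m(X,t).
$$

**Lemma 1** *The family $\mathcal K$ can be computed in polynomial time. For every $X\in F^1$,*

$$
\min_{\mathcal P\subseteq T,\ |\mathcal P|\le N}f(X,\mathcal P)=f^1(X)+\min\sum_{n=1}^N c_{K_n\setminus K_{n-1}}(X), \tag{3}
$$

*where the last minimum is over all sequences of cuts $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_N=\mathcal M^2$.*

**Proof:** By quantifier elimination, membership of $m$ in a cut is decided by the signs of a bounded number of polynomials of bounded degree in $(t,t',\theta)$. The Fact gives the first claim.

Each sequence of cuts yields a feasible allocation to at most $N$ passages, so "$\le$" holds in (3).

Conversely, let $\mathcal P=\{t_1<\dots<t_{N'}\}$. Put $K_n:=\{m\mid g_m(X,t_n)\le g_m(X,t_{n+1})\}$ for $1\le n<N'$, and $K_n:=\mathcal M^2$ for $n\ge N'$. These sets are cuts. Since $g_m(X,\cdot)$ is convex, they are nested, and $t_n$ is a best passage for every $m\in K_n\setminus K_{n-1}$. This proves "$\ge$". □

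For fixed $X$, the choice of passages is thus a shortest path problem in a graph of polynomial size. For fixed passages, the sets $K_n$ are determined by $M(N-1)$ semialgebraic conditions on two variables, so only polynomially many allocations occur. Each of the two decisions is therefore easy by itself.

### 2.2 The cost of one passage

In this subsection $T=[-1,1]$. Let $\varepsilon=2^{-\lambda}\le\min_m y_m$ and $\Omega:=[-1,1]\times[\varepsilon,1]$. We replace the implicitly defined functions $c_A$ by explicit ones whose sums can be compared efficiently.

**Lemma 2** *In time polynomial in $\lambda$ one can divide $[-2/\varepsilon,2/\varepsilon]$ into closed rational intervals $J$ and compute rational polynomials $\phi_J$ such that:*

*(a) $|\phi_J-\phi|\le\varepsilon$ on $J$.*

*(b) For some $\beta_J\ge0$, we have $|\phi_J''(z)-\beta_J|\le\beta_J/20$ for all complex $z$ within distance $10|J|$ of $J$.*

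**Proof:** As $\phi$ is semialgebraic and convex, there is a finite nonempty set $Z$ of algebraic numbers with the following property. On each component of $\mathbb R\setminus Z$, the function $\phi$ is a simple root of a polynomial equation, hence analytic, and $\phi''$ is either zero throughout or positive throughout.

There is a constant $c>0$ such that, for $u\notin Z$, the function $\phi$ extends holomorphically to the disc of radius $\rho(u):=c\operatorname{dist}(u,Z)$ about $u$, with

$$
|\phi''(z)-\phi''(u)|\le\phi''(u)/100 \tag{4}
$$

on that disc. This is trivial where $\phi''=0$. Near a finite or infinite end of any other component, $\phi''$ has a convergent Puiseux expansion, and its leading power gives (4) for small $c$. On the remaining compact part, (4) follows from continuity.

Surround each point of $Z$ by an interval of length $\Theta(\varepsilon)$ that contains it in its middle third. Since $\phi$ is Lipschitz, a constant $\phi_J$ suffices there. Divide the rest into $O(\lambda)$ intervals $J$ with $|J|\le\rho(u)/22$, where $u$ is the left end of $J$. On such an interval take the Taylor polynomial of $\phi$ at $u$, and put $\beta_J:=\phi''(u)$.

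By (4) and Cauchy's estimates, every truncation of the Taylor series of $\phi''$ stays within $\beta_J/100$ of $\beta_J$ on the disc of radius $\rho(u)/2$. This gives (b). The Puiseux expansions show that $\beta_J$ is zero or lies between $2^{-O(\lambda)}$ and $2^{O(\lambda)}$. Hence degree $O(\lambda)$ gives an error of at most $\varepsilon/2$ on $J$, and both properties survive rounding the coefficients to polynomially many bits. The coefficients are computed by implicit differentiation. □

A *piecewise rational function* on $\Omega$ is given by a list of polynomials in $\mathbb Q[x,y]$ and, for each of their sign vectors in $\Omega$, a quotient of polynomials whose denominator does not vanish there. By the Fact, the following operations take time polynomial in the total encoding length:

* forming the sum or the minimum of a list of such functions;
* substituting such a function into a piecewise polynomial of one variable;
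* listing the sign vectors of a list of such functions.

Write $w(A):=\sum_{m\in A}w_m$.

**Lemma 3** *For $A\subseteq\mathcal M^2$ one can compute, in time polynomial in $|I|$ and $\lambda$, a piecewise rational function $\tilde c_A$ with $|\tilde c_A-c_A|=O(\varepsilon\,w(A))$ on $\Omega$.*

**Proof:** We construct a polynomial list $\mathcal T$ of piecewise rational functions $\Omega\to[-1,1]$ such that, for each $X$, one of them gives a passage of cost $c_A(X)+O(\varepsilon w(A))$. This suffices. Indeed, let $\tilde g_m$ be (2) with $\phi$ replaced by its approximation from Lemma 2. Then $|\tilde g_m-g_m|\le2\varepsilon$, and we can put

$$
\tilde c_A(X):=\min_{t\in\mathcal T}\sum_{m\in A}w_m\,\tilde g_m(X,t(X)).
$$

Divide $[-1,1]$ into polynomially many intervals $W$ such that each $(W-\sigma_m)/y_m$ lies in a single interval $J_m$ of Lemma 2. For every pair $(W,J)$ put

$$
G(t):=w(A)\,y\,\phi_J\Big(\frac{x-t}{y}\Big)+\sum_{m\in A}w_my_m\,\phi_{J_m}\Big(\frac{t-\sigma_m}{y_m}\Big).
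$$

This is a polynomial in $t$ with coefficients in $\mathbb Q[x,y,1/y]$.

Fix $X$, and choose $(W,J)$ so that $[a,b]:=W\cap(x-yJ)$ contains an optimal passage for $A$. On $[a,b]$, the polynomial $G$ differs from the true cost by at most $2\varepsilon w(A)$. The true cost has Lipschitz constant $O(w(A))$. It is therefore enough to find a minimizer of $G$ on $[a,b]$ up to distance $\varepsilon$.

The ends $a$ and $b$ are among four affine functions of $X$, namely the ends of $W$ and of $x-yJ$. We put these four functions into $\mathcal T$, clipped to $[-1,1]$.

Suppose that neither end is a minimizer. Then $r:=b-a>0$, and a minimizer $t^*\in(a,b)$ satisfies $G'(t^*)=0$. Since $r\le y|J|$ and $r\le y_m|J_m|$, Lemma 2(b) applies to every summand of $G''$ on the disc $|z-a|\le10r$. The summands have positive coefficients, so on this disc

$$
|G''(z)-\beta|\le\beta/20
$$

for some $\beta\ge 0$. Here $\beta>0$, because $G$ is not affine.

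Let $\Psi(z):=G'(a+z)-G'(a)$. Then $|\Psi(z)-\beta z|\le\beta|z|/20$ for $|z|\le10r$. By Rouché's theorem, $\Psi$ has a holomorphic inverse $\sum_{i\ge1}h_i\zeta^i$ on $|\zeta|\le9\beta r$, bounded by $10r$. Hence $|h_i|\le10r(9\beta r)^{-i}$. Moreover $|G'(a)|=|\Psi(t^*-a)|\le2\beta r$. As $r\le2$, we obtain

$$
\Big|\,t^*-a-\sum_{i=1}^{\lambda+2}h_i\,(-G'(a))^i\Big|\le10r\sum_{i>\lambda+2}(2/9)^i\le\varepsilon . \tag{5}
$$

By Lagrange's inversion formula, $ih_i$ is the coefficient of $z^{i-1}$ in $(z/\Psi(z))^i$. Thus $G''(a)^{2i-1}h_i$ is a polynomial of degree $i-1$ in the coefficients of $\Psi$. For each of the two possible affine expressions for $a$, the approximation to $t^*$ in (5) is therefore a rational function of $(x,y)$. It has polynomial degree and bit length and is computed by arithmetic with truncated power series.

We add these functions to $\mathcal T$, clipped to $[-1,1]$ and set to $0$ where $G''(a)=0$. Doing so for all pairs $(W,J)$ completes the list. □

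## 3 Algorithms

### 3.1 Block norms

For a block norm, $\phi$ is piecewise linear. Let $Z$ be its set of breakpoints and

$$
T_0:=\{\sigma_m+zy_m\mid m\in\mathcal M^2,\ z\in Z\}.
$$

Let $\mathcal G$ be the following family of $O(M)$ lines:

* the barrier;
* the lines $x-zy=t$ with $z\in Z$ and $t\in T_0$;
* the lines through $Ex_m$, $m\in\mathcal M^1$, with direction $(1,0)$ or $(z,1)$, $z\in Z$.

**Algorithm 1** (for each half-plane)

1. For every crossing point $X=(x,y)\in F^1$ of two lines of $\mathcal G$, solve the shortest path problem (3) with $T:=T_0\cup\{x-zy\mid z\in Z\}$.
2. Output the best solution found.

**Theorem 1** *For a fixed semialgebraic block norm, Algorithm 1 finds an exact optimum of (1) in polynomial time.*

**Proof:** Fix the allocation of an optimal solution and discard unused passages. The resulting function of $(X,t_1,t_2,\dots)$ is coercive on $y\ge0$. It is affine on the cells of the arrangement formed by the hyperplanes $t_n=t$ $(t\in T_0)$, $t_n=x-zy$ $(z\in Z)$ and $X\in\ell$ $(\ell\in\mathcal G)$. It thus attains its minimum at a vertex of this arrangement.

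At a vertex each $t_n$ occurs in an active equation, so $t_n\in T$. Eliminating the $t_n$ from the active equations leaves only equations of lines in $\mathcal G$, and these determine $X$. Hence Step 1 examines this solution. All computations take place in the fixed number field generated by the vertices of the unit ball. □

### 3.2 Arbitrary semialgebraic norms

The *cost* of a sequence of cuts $K_0\subseteq\dots\subseteq K_h$ is the function $\sum_{n=1}^h\tilde c_{K_n\setminus K_{n-1}}$ on $\Omega$. A *table of order $h$* assigns to each pair of cuts $K\subseteq K'$ such a sequence $\Theta(K,K')$, leading from $K$ to $K'$ in $h$ steps. The table is *correct at $X$* if every entry has minimal cost at $X$ among the sequences with the same ends and the same number of steps.

A table $\Theta$ of order $h$ provides *candidates* for longer sequences from $K$ to $K'$. These are the concatenations of $\Theta(K,K'')$ and $\Theta(K''',K')$. For $2h$ steps we require $K''=K'''$. For $2h+1$ steps we require $K''\subseteq K'''$ and insert the step from $K''$ to $K'''$.

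**Algorithm 2** (for each half-plane)

1. Compute $\mathcal K$ and the functions $\tilde c_{K'\setminus K}$ for all cuts $K\subseteq K'$. Start with the list consisting of the unique table of order $h=1$.
2. For each binary digit $e$ of $N$ after the leading one, replace every table in the list by successors of order $2h+e$, as follows, and then set $h:=2h+e$.

   (a) List the sign vectors in $\Omega$ of all pairwise differences of the costs of its candidates.

   (b) For each sign vector, form the table that selects a cheapest candidate for every pair $K\subseteq K'$.
3. For each final table, let $K_0,\dots,K_N$ be its entry for $(\emptyset,\mathcal M^2)$. Minimize, up to an error $\varepsilon$, the convex function
$$
f^1(X)+\sum_{n=1}^N\ \sum_{m\in K_n\setminus K_{n-1}}w_m\,g_m(X,t_n),\qquad X\in\Omega,\quad t\in[-1,1]^N. \tag{6}
$$
4. Output the best solution found.

**Theorem 2** *For every fixed semialgebraic norm, Algorithm 2, with a suitable $\lambda=|I|^{O(1)}$, solves (1) up to the error $2^{-\kappa}$ in time $|I|^{O(\log N)}$.*

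**Proof:** We claim that, for each $X\in\Omega$, the list always contains a table that is correct at $X$. This holds initially. If $\Theta$ is correct at $X$, then the first and the last $h$ steps of an optimal sequence of $2h+e$ steps can be replaced by entries of $\Theta$. So some candidate is optimal, and the successor belonging to the sign vector of $X$ is correct at $X$.

Restricting $X$ to $\Omega$ increases the optimum by $O(\varepsilon)$, since $f$ is Lipschitz in $X$. The sets $K_n\setminus K_{n-1}$ are disjoint, so Lemma 3 changes the cost of every sequence by only $O(\varepsilon)$. By Lemma 1 and the claim, one of the problems (6) therefore has a value within $O(\varepsilon)$ of the optimum. The function (6) is an upper bound for $f$. Hence the output has error $O(\varepsilon)$, and a polynomial $\lambda$ suffices.

In every round a table has polynomially many candidates. The cost of each is a sum of at most $N$ of the functions from Step 1. By the Fact, the table has at most $|I|^C$ successors, computable in polynomial time, with $C$ independent of the round. There are $\lfloor\log_2N\rfloor$ rounds. Finally, each problem (6) is solved in polynomial time by the ellipsoid method [8]. □

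## 4 Lower Bounds

We reduce from the problem of finding a clique with $k$ vertices, using only $2^{k+1}+1$ passages. The $k$ vertices will be encoded as digits of the abscissa of the new facility.

### 4.1 Chain functions

A *chain function* of length $R$ has the form

$$
H(b,x)=x^2+x\sum_{r=1}^Ra_rb_r+\sum_{r=1}^RU_r(b_r)+\sum_{r=1}^{R-1}\mu_r(b_r-b_{r+1})^2, \tag{7}
$$

where $b\in\{0,\dots,B\}^R$ and $x\in\mathbb R$. Here $|a_r|\le1/8$, $\mu_r>0$, and the $U_r$ are arbitrary functions given by tables. All data are rational. Put $H^*(x):=\min_bH(b,x)$.

We index the variables by the subsets of $[k]:=\{1,\dots,k\}$ in Gray code order. That is, $\Gamma_0:=(\emptyset)$, and $\Gamma_i$ consists of $\Gamma_{i-1}$ followed by its reversal with $i$ added to every set. Call $b=(b_S)_{S\subseteq[i]}$ *affine with slopes $j_1,\dots,j_i$* if $b_S=b_\emptyset+\sum_{c\in S}j_c$ for all $S$.

Let $\delta_0:=1$ and $\delta_i:=\delta_{i-1}^2/(100B^2)$. Then $\sum_{i\ge1}\delta_i\le1/50$. If two integer vectors $j,j'\in[-B,B]^i$ first differ in position $c$, then

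$$
\Big|\sum_{l=1}^i\delta_l(j_l-j'_l)\Big|\ge\delta_c-4B\delta_{c+1}\ge\delta_i/2. \tag{8}
$$

For $b=(b_S)_{S\subseteq[i]}$ define the two halves $b^0_S:=b_S$ and $b^1_S:=b_{S\cup\{i\}}$, where $S\subseteq[i-1]$. Let $\theta:=b^1_S-b^0_S$ for the last set $S$ of $\Gamma_{i-1}$. This is the difference of the two middle variables in $\Gamma_i$. For $e=0,1$ let

$$
q^e:=\sum_{c=1}^{i-1}\delta_c\big((b^e_{\{c\}})^2-(b^e_\emptyset)^2\big).
$$

Define $E_0:=x^2$ and

$$
E_i(b,x):=\tfrac12E_{i-1}(b^0,x)+\tfrac12E_{i-1}(b^1,x)+\delta_i^2\theta^2-2\delta_i\theta x+\delta_i(q^1-q^0). \tag{9}
$$

By induction, $E_i$ is a chain function in the order $\Gamma_i$, with $|a_r|\le2\sum_{c=1}^i\delta_c\le1/8$.

**Lemma 4** *If $b$ is affine with slopes $j_1,\dots,j_i$, then $E_i(b,x)=(x-\sum_c\delta_cj_c)^2$. Otherwise $E_i(b,x)\ge\delta_i$ for all $x$.*

**Proof:** The case $i=0$ is trivial. Write $E_i(b,x)=(x-\xi)^2+e$, and let $\xi^0,e^0$ and $\xi^1,e^1$ be the corresponding quantities of the two halves. Completing the square in (9) gives

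$$
\xi=\tfrac12(\xi^0+\xi^1)+\delta_i\theta,
$$

$$
e=\tfrac12(e^0+e^1)+\tfrac14(\xi^0-\xi^1)^2+\delta_i\big(q^1-q^0-\theta(\xi^0+\xi^1)\big). \tag{10}
$$

In particular $|\xi|\le B\sum_{c=1}^i\delta_c\le B$.

If $b$ is affine, then both halves are affine with the same slopes, and $\theta=j_i=b^1_\emptyset-b^0_\emptyset$. By induction $e^0=e^1=0$ and $\xi^0=\xi^1=\sum_{c<i}\delta_cj_c$. Moreover

$$
q^1-q^0=\sum_{c<i}2\delta_cj_c\,(b^1_\emptyset-b^0_\emptyset)=2\theta\xi^0 .
$$

Hence $e=0$ and $\xi=\sum_{c\le i}\delta_cj_c$.

If $b$ is not affine, then either one half is not affine, or both are affine with different slopes. By induction and (8), the first two terms of (10) sum to at least $\delta_{i-1}^2/16$ in both cases. The last term has absolute value at most $4B^2\delta_i=\delta_{i-1}^2/25$. Thus $e\ge\delta_{i-1}^2/100\ge\delta_i$. □

**Lemma 5** *Given a graph with $\nu$ vertices and $k\ge2$, one can compute in time $(2^k\nu)^{O(1)}$ a chain function $H$ of length $2^k$ such that $\min H=0$ if the graph has a $k$-clique, and $\min H\ge\delta_k$ otherwise.*

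**Proof:** We use the usual Sidon labelling. Give vertex $v\in\{1,\dots,\nu\}$ the label $v+(2\nu+1)v^2$. The sum of the labels of $u$ and $v$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$. Let $B$ be $k$ times the largest label.

Obtain $H$ from $E_k$ by adding $\delta_k$ for each violated condition among the following:

* $b_\emptyset=0$;
* $b_{\{c\}}$ is a label, for each $c$;
* $b_{\{c,c'\}}$ is the sum of the labels of two adjacent vertices, for each pair $c\ne c'$.

Each condition concerns a single variable, so $H$ is a chain function. The affine vectors satisfying all conditions correspond exactly to the ordered $k$-cliques. Lemma 4 now gives the claim. The time bound holds because $B=O(k\nu^3)$ and $\delta_k$ has $O(2^k\log B)$ bits. □

### 4.2 Moving points on a line

Consider points with weights $\omega_m>0$ and positions $s_m+v_mx$ on the real line, and a quadratic polynomial $Q$ with leading coefficient $1$. Put

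$$
\Phi^*(x):=Q(x)+\min_{t\in\mathbb R^N}\sum_m\omega_m\min_n\,(s_m+v_mx-t_n)^2. \tag{11}
$$

We call the $t_n$ *centres* and the $v_m$ *velocities*. The system is *admissible* if $0<v_m<1$ for all $m$ and $\sum_m\omega_mv_m\le1/2$.

Two functions $g,h:\mathbb R\to\mathbb R$ are called *$\epsilon$-close* if $|\min\{g,1\}-\min\{h,1\}|\le\epsilon$ everywhere.

**Lemma 6** *Given a chain function $H$ of length $R_0$ and a rational $\epsilon>0$, one can compute in polynomial time an admissible system with $N=2R_0+1$ centres and $N+2R_0B$ points such that $\Phi^*$ and $H^*$ are $\epsilon$-close.*

**Proof:** *Rewriting $H$.* Choose $\Lambda\ge\max\{2R_0,\ B^2\max_r\mu_r,\ \max_{r,b}|U_r(b)|\}$. After each variable $b_r$ insert a copy $b'_r$. Add the term $\Lambda(b_r-b'_r)^2$, and replace $\mu_r(b_r-b_{r+1})^2$ by $\mu_r(b'_r-b_{r+1})^2$. Setting $b'_r:=b_r$ never increases the new function, so $H^*$ is unchanged.

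After renumbering, $H$ has the form (7) with $R=2R_0$ and $\mu_n=\Lambda$ for odd $n$. Put

$$
\mu_0:=\mu_R:=1,\qquad b_0:=B,\qquad b_{R+1}:=0,\qquad p_n:=b_n+b_{n+1}-B\quad(0\le n\le R).
$$

For $1\le n<R$ we have $(b_n-b_{n+1})^2+p_n^2=2(b_n-B/2)^2+2(b_{n+1}-B/2)^2$. Therefore

$$
H(b,x)=x^2+x\sum_{r=1}^Ra_rb_r+\sum_{r=1}^RV_r(b_r)-\sum_{n=0}^R\mu_np_n^2, \tag{12}
$$

where $V_r-U_r$ is a quadratic polynomial with leading coefficient at least $2\Lambda$. The second differences of $V_r$ are thus nonnegative, and we can write

$$
V_r(b)=V_r(0)+4\sum_{i=1}^bz_{r,i}\qquad\text{with}\quad z_{r,1}\le\dots\le z_{r,B}.
$$

*The points.* Let $u_n:=1/8$ for odd $n$ and $u_n:=0$ for even $n$. Let $\bar v_r:=(a_r+1/4)/4>0$, so that

$$
4\bar v_r-2u_{r-1}-2u_r=a_r. \tag{13}
$$

For a large number $\Delta$ we take

* for $0\le n\le R$, an *anchor* of weight $1/\mu_n$ at $2n\Delta+u_nx$;
* for $1\le r\le R$, a group of $B$ *light points* of weight $1/\Delta$ at $(2r-1)\Delta+z_{r,i}+\bar v_rx$.

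Put $Q(x):=x^2-\alpha(x)$, where

$$
\alpha(x):=RB\Delta-2\sum_{r,i}z_{r,i}-\sum_rV_r(0)+2Bx\Big(\sum_nu_n-\sum_r\bar v_r\Big).
$$

In this proof, the constants in $O(\cdot)$ are independent of $\Delta$ and have polynomial bit length.

*The cost of an allocation.* Write the centres as $t_n=2n\Delta+\tau_n$, $0\le n\le R$. Suppose that anchor $n$ is served by $t_n$. Suppose further that a set $A_r$ of $b_r$ points of group $r$ is served by $t_{r-1}$, and the rest of the group by $t_r$.

The cost of group $r$ is then

$$
B\Delta+4\sum_{i\in A_r}z_{r,i}-2\sum_{i=1}^Bz_{r,i}+(4b_r-2B)\bar v_rx-2b_r\tau_{r-1}+2(B-b_r)\tau_r+\varrho_r .
$$

Here $\varrho_r\ge0$ is the sum of the terms $(z_{r,i}+\bar v_rx-\tau)^2/\Delta$, with $\tau\in\{\tau_{r-1},\tau_r\}$ belonging to the serving centre.

Apart from the $\varrho_r$, the terms involving $\tau_n$, including the cost of anchor $n$, are

$$
\frac{(\tau_n-u_nx)^2}{\mu_n}-2p_n\tau_n=\frac{(\tau_n-u_nx-\mu_np_n)^2}{\mu_n}-\mu_np_n^2-2u_np_nx .
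$$

By (12) and (13), the total cost plus $Q(x)$ equals

$$
H(b,x)+\sum_n\frac{(\tau_n-u_nx-\mu_np_n)^2}{\mu_n}+4\sum_r\Big(\sum_{i\in A_r}z_{r,i}-\sum_{i=1}^{b_r}z_{r,i}\Big)+\sum_r\varrho_r . \tag{14}
$$

The three sums after $H(b,x)$ are nonnegative.

*Comparison.* If $H^*(x)\le1$, then $x=O(1)$. Choose an optimal $b$, and take $A_r=\{1,\dots,b_r\}$ and $\tau_n=u_nx+\mu_np_n$. Then (14) gives $\Phi^*(x)\le H^*(x)+O(1/\Delta)$.

Conversely, let $\Phi^*(x)\le1$. The cost of the points is nonnegative and at most $1+\alpha(x)-x^2$. Hence $x=O(\sqrt\Delta)$, and this cost is $O(\Delta)$. Every anchor therefore has a centre within distance $O(\sqrt\Delta)$.

For large $\Delta$ these centres are distinct, so they account for all $R+1$ centres. Every light point is then nearest to one of the two centres adjacent to its group. Thus (14) applies and gives $\Phi^*(x)\ge H^*(x)$.

So $\Phi^*$ and $H^*$ are $\epsilon$-close for some $\Delta$ of polynomial bit length. The weighted sum of the velocities is $R/(16\Lambda)+O(1/\Delta)\le1/4$. Finally, add the same small positive number to all velocities. For each $x$ this translates all points equally, so $\Phi^*$ is unchanged, and the system becomes admissible. □

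### 4.3 Realization by a line barrier

Suppose that the norm is not a block norm. Then $\phi$ is analytic with $\phi''>0$ on some open interval. After a rational linear change of coordinates that preserves $L$, we may assume that this interval contains $0$ and $1$.

**Lemma 7** *Given an admissible system and a rational $\epsilon>0$, one can compute in polynomial time a rational $\eta>0$ and an instance of (1) with the same $N$, having one existing facility for each point and three further ones, with the following property. Let $f^*(x)$ be the minimum of $f$ over all solutions in which $X$ has abscissa $\eta x$. Then*

$$
\frac{f^*(x)-C}{\gamma\eta^2}\qquad\text{and}\qquad\Phi^*(x)
$$

*are $\epsilon$-close. Here $\gamma:=\phi''(0)/2$, and the constant $C$ can be approximated in time polynomial in the size of the data and the number of bits required.*

**Proof:** Let $\ell$ be the gradient of the norm at $(0,1)$, regarded as a linear functional, and put $D(Y):=\|Y\|-\ell(Y)$. The function $D$ is nonnegative, convex and positively homogeneous. Since $\phi''(0)>0$, it vanishes only on the ray through $(0,1)$.

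For $Y=(a,h)$, Taylor's formula and compactness of the unit circle give a constant $c>0$ with

$$
D(Y)=\gamma\frac{a^2}{h}\Big(1+O\Big(\frac{|a|}{h}\Big)\Big)\quad\text{if }|a|<ch,
\qquad\quad
\|Y\|\,D(Y)\ge c\,a^2\quad\text{for all }Y. \tag{15}
$$

Define $D_1\ge0$ in the same way from the direction $(1,1)$. It satisfies $\|Y\|\,D_1(Y)\ge c\,(a-h)^2$.

*The instance.* Put $w_m:=\omega_mv_m$, $y_m:=v_m/(1-v_m)$ and $\sigma_m:=s_m/(1-v_m)$. Then

$$
w_m\Big((x-t)^2+\frac{(t-\sigma_m)^2}{y_m}\Big)=\omega_m(s_m+v_mx-t)^2+\omega_mv_m(1-v_m)(x-\sigma_m)^2. \tag{16}
$$

By admissibility, there are rational numbers $A_0\ge1/2$, $\sigma_0$ and $C_0$ with

$$
\sum_m\omega_mv_m(1-v_m)(x-\sigma_m)^2+A_0(x-\sigma_0)^2=Q(x)+C_0. \tag{17}
$$

Below the barrier, place the facilities $Ex_m:=(\eta\sigma_m,-y_m)$ with weights $w_m$. Above it, place

* $Ex_0:=(\eta\sigma_0,\,1+w_0/A_0)$ with weight $w_0:=\sum_mw_m$;
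* $Ex_\pm:=(0,1)\pm(\frac12,\frac12)$, each with weight $1$.

Sums over $m$ refer to the facilities below the barrier. Put

$$
f_0:=\sum_mw_m\,\ell(Ex_0-Ex_m)+\|(1,1)\|,\qquad C:=f_0+\gamma\eta^2C_0 .
$$

From here on, the constants in $O(\cdot)$ are independent of $\eta$ and have polynomial bit length.

Let $X\in F^1$, and let $Ex_m$ use the passage $P_m$. The linear terms in $X$ and $P_m$ cancel, so the cost of this allocation is

$$
f_0+\sum_mw_m\big(D(X-P_m)+D(P_m-Ex_m)\big)+w_0D(Ex_0-X)+D_1(X-Ex_-)+D_1(Ex_+-X). \tag{18}
$$

Suppose that $X=(\eta x,1+O(\eta))$ and $P_m=(\eta t_{n(m)},0)$, where $x$ and all $t_{n(m)}$ are $O(1)$. By (15), (16) and (17), the expression (18) without its two $D_1$-terms equals

$$
C+\gamma\eta^2\Big(Q(x)+\sum_m\omega_m(s_m+v_mx-t_{n(m)})^2\Big)+O(\eta^3). \tag{19}
$$

*Comparison.* Let $\Phi^*(x)\le1$. Then $x=O(1)$, and optimal centres $t_n=O(1)$ can be chosen in the convex hull of the points. Take the passages $\eta t_n$ and $X:=(\eta x,1+\eta x)$. For small $\eta$ this point lies on the segment from $Ex_-$ to $Ex_+$, so both $D_1$-terms vanish. By (19),

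$$
f^*(x)\le C+\gamma\eta^2\Phi^*(x)+O(\eta^3).
$$

Conversely, consider a solution with $f\le C+\gamma\eta^2$, where $X$ has abscissa $\eta x$ and lies on either side of the barrier. Since $f=O(1)$, the point $X$ and all passages in use have coordinates $O(1)$. Barrier distances are at least the distances in the norm, so

$$
O(\eta^2)\ge f-f_0\ge w_0D(Ex_0-X)+D_1(X-Ex_-).
$$

The lower bounds on $D$ and $D_1$ show that $X=(0,1)+O(\eta)$. In particular $X\in F^1$, and (18) applies.

All terms of (18) after $f_0$ are nonnegative, so each is $O(\eta^2)$. By (15), every passage in use has abscissa $O(\eta)$. Hence (19) applies as well and gives

$$
f\ge C+\gamma\eta^2\Phi^*(x)-O(\eta^3).
$$

A sufficiently small $\eta$ of polynomial bit length completes the proof. □

**Theorem 3** *Fix a semialgebraic norm that is not a block norm. Deciding whether a graph with $\nu$ vertices has a $k$-clique reduces, in time $(2^k\nu)^{O(1)}$, to solving one instance of (1) with $N=2^{k+1}+1$. Consequently:*

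*(a) Problem (1) is W[1]-hard with respect to $N$.*

*(b) Under ETH it cannot be solved in time $g(N)\,|I|^{o(\log N)}$ for any computable function $g$.*

*(c) Under ETH it cannot be solved in time $|I|^{o(\log|I|)}$.*

**Proof:** Apply Lemmas 5, 6 and 7 with $\epsilon:=\delta_k/8$. The optimum of (1) is at most $C+\frac14\gamma\eta^2\delta_k$ if there is a $k$-clique, and at least $C+\frac34\gamma\eta^2\delta_k$ otherwise. Choose $\kappa=(2^k\nu)^{O(1)}$ with $2^{-\kappa}\le\gamma\eta^2\delta_k/8$. Numerical evaluation of a solution then distinguishes the two cases. This proves the reduction and (a).

An algorithm as in (b) would find $k$-cliques in time $g'(k)\,\nu^{o(k)}$. By [4], this is impossible under ETH.

For (c), take an instance of 3-colouring with $s$ vertices. Divide the vertices into $k=\lceil\sqrt s\,\rceil$ groups of size at most $k$. Form the graph whose vertices are the proper colourings of single groups, and join compatible colourings of different groups. It has at most $k3^k$ vertices, and its $k$-cliques correspond to the proper 3-colourings.

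The resulting instance of (1) has size $2^{O(\sqrt s)}$. An algorithm as in (c) would decide 3-colourability in time $2^{o(s)}$. By [12], this contradicts ETH. □

**Corollary 1** *Assume ETH and fix a semialgebraic norm. Then (1) can be solved up to the error $2^{-\kappa}$ in time polynomial in $|I|$ if and only if the norm is a block norm. For no semialgebraic norm is this task NP-hard.*

**Proof:** The first statement follows from Theorems 1 and 3. If the task were NP-hard, Theorem 2 would give a quasi-polynomial algorithm for 3-SAT, contradicting ETH. □

## 5 Example

For $k=2$ the Gray code order is $\emptyset,\{1\},\{1,2\},\{2\}$. Writing $b_1,\dots,b_4$ for the four variables, (9) becomes

$$
\begin{aligned}
E_2={}&\tfrac12\big(x-\delta_1(b_2-b_1)\big)^2+\tfrac12\big(x-\delta_1(b_3-b_4)\big)^2\\
&+\delta_2^2(b_3-b_2)^2-2\delta_2(b_3-b_2)x+\delta_1\delta_2\,(b_1^2-b_2^2+b_3^2-b_4^2).
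\end{aligned}
$$

At $b=(0,\,j_1,\,j_1+j_2,\,j_2)$ the last bracket equals $2j_1j_2$, and $E_2=(x-\delta_1j_1-\delta_2j_2)^2$. The product of two digits is thus obtained from terms in single variables.

In the location problem there are nine passages. Each variable counts how many facilities of one group use the passage on their left. The same construction for general $k$ gives an unconditional statement.

**Corollary 2** *Fix a semialgebraic norm that is not a block norm. Let $k,\nu\ge2$ and $N=2^{k+1}+1$. There is an instance with $M=(N-1)k\nu+N+3$ existing facilities in which $X\mapsto\min_{|\mathcal P|\le N}f(X,\mathcal P)$ has $\nu^k$ local minimizers lying in different components of one sublevel set. For $\nu=N$ their number is $M^{\Omega(\log M)}$.*

**Proof:** Take $H:=E_k$ with $B:=k\nu$. By Lemma 4 and (8), the zero set $\Xi$ of $H^*$ has at least $\nu^k$ points, at mutual distance at least $\delta_k/2$. Moreover $H^*(x)\ge\min\{\delta_k,\operatorname{dist}(x,\Xi)^2\}$.

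Apply Lemmas 6 and 7 with $\epsilon:=\delta_k^2/100$. For $\xi\in\Xi$, the function $(f^*-C)/(\gamma\eta^2)$ is smaller than $\delta_k^2/32$ at $\xi$ and larger than $\delta_k^2/32$ at $\xi\pm\delta_k/4$. The minimum of $f$ over the corresponding vertical strip is therefore attained in its interior. By the proof of Lemma 7, it is attained above the barrier. The boundaries of the strips separate these minimizers in the sublevel set of level $C+\gamma\eta^2\delta_k^2/32$. □

## 6 Conclusions

The choice of a facility for given passages and the choice of passages for a given facility are both polynomial problems. For semialgebraic norms, and under ETH, the joint problem remains polynomial exactly for block norms. For all other such norms, including $l_p$ with rational $1<p<\infty$, the best possible exponent of the running time has order $\log N$.

Problem (11) is the weighted least squares fit of $N$ parallel lines to points in the plane, with a quadratic penalty on the common slope. By Lemmas 5 and 6, the lower bounds of Theorem 3 hold for this regression problem as well.

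The reduction uses unequal weights and a very small error tolerance, so it does not exclude approximation schemes whose running time is polynomial in the reciprocal of the error. Theorem 2 computes any prescribed number of bits of the optimal value, but does not decide exact equality with a given number. We leave open the complexity for equal weights and the optimal constant in the exponent.
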